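# The Best and Worst Orders for Public Majority Voting in Distributed Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $N$ agents with different signal-to-noise ratios (SNRs) tests a binary hypothesis by an open, sequential, equal-weight majority vote. Rhim and Goyal asked whether any systematic rule governs the order in which such agents should vote. We determine the minimum Bayes risk of every order to within a factor independent of $N$. For Gaussian signals with SNRs in any fixed range, we then identify the best and worst orders to the same accuracy. Sorting the agents by SNR, in either direction, is worst. It is best to let the intermediate agents vote first and to interleave the strongest and weakest agents at the end. This gains an explicit power of $N$. Even the worst order matches secret voting with optimal Chair–Varshney weights, and is exponentially better than secret majority voting. The ordering rule also holds for logistic noise but fails for hyperbolic secant noise.

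## I. Introduction

Suppose that a panel of inspectors must decide whether to close a bridge. Some have precise instruments and others have crude ones, but the charter gives each inspector one vote and lets the majority decide. A secret ballot wastes information, because it counts a doubtful vote as heavily as a reliable one. The chair cannot change the weights. She can, however, hold a roll call, so that each inspector hears the earlier votes, and she can choose its order. How much of the lost accuracy can she recover, and whom should she call first?

We answer both questions for large teams. Let $\Pi_N$ be the product of the Bhattacharyya coefficients of the agents' midpoint tests. Suppose that the signals are Gaussian, that a fixed fraction of the agents have the highest SNR, and that another fixed fraction have the lowest. Our results are as follows, where $\asymp$ means equality up to constant factors.

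| Voting | Fusion | Minimum Bayes risk |
|---|---|---|
| secret | majority | $\ge e^{\Omega(N)}\,\Pi_N$ |
| secret | optimal | $\asymp N^{-1/2}\,\Pi_N$ |
| public, worst order | majority | $\asymp N^{-1/2}\,\Pi_N$ |
| public, best order | majority | $\asymp N^{-\beta^*}\Pi_N$, with explicit $\beta^*>1/2$ |
| public, any one-bit rules | any | $\ge N^{-O(1)}\,\Pi_N$ |

### A. Relations to Previous Work

The model is that of Rhim and Goyal [1]. Their experiments with three and four Gaussian agents favored an agent of intermediate SNR in the first position. They asked for an explanation, for ordering rules for larger $N$, and whether the pattern persists for other likelihoods.

Dekel and Piccione [2] noted that better-informed voters should go earlier when signals are binary. They doubted that general conclusions were available. Alpern and Chen [3] found by exhaustive search, in a discrete model, that the median of three cooperating jurors should vote first. They later proved a median-first theorem for three jurors with linear signal densities who each try to be individually correct [4]. For larger juries they proposed an ascending-then-descending order on the basis of simulations. They also observed that three sequential voters with binary signals can reproduce the full-information verdict. Ottaviani and Sørensen [5] studied speaking order among experts concerned with reputation. We know of no earlier theorem identifying the best order for a large cooperating team with continuous signals.

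Optimal weights for secret votes are due to Nitzan and Paroush [6] and Chair and Varshney [7]. Tay [8] showed that observing earlier messages does not improve the error exponent of identical agents when fusion is unrestricted. Here the agents differ and the fusion rule is fixed.

Our proof uses classical exponential tilting. Its indefinite quadratic forms are those of risk-sensitive control [9], and its potential function is a discrete version of the minimax Hopf formulas [10]. The use of feedback to improve lower-order asymptotics by steering a random walk has a precedent in channel coding [11].

### B. Outline

Section II states the model. Section III finds the risk of any given order and compares it with other protocols. Section IV finds the best and worst orders. Section V concludes, and the Appendix proves the estimates specific to Gaussian noise.

## II. Problem Statement

Let $H\in\{0,1\}$, and write $\mathbb P_h$ for probability given $H=h$. We number the agents **from the end**: Agent $N$ votes first and Agent 1 votes last. Agent $n$ observes
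$$Y_n=(2H-1)u_n+Z_n,$$
where the $Z_n$ are iid with density $f$ and distribution function $F$. The *strength* $u_n$ lies in a fixed interval $[u_-,u_+]\subset(0,\infty)$. A Gaussian agent of [1] with noise variance $\sigma_n^2$ has $u_n=1/(2\sigma_n)$.

As in [1], Agent $n$ votes $\xi_n=+1$ if $Y_n>t_n$, and $\xi_n=-1$ otherwise. In *public voting* the threshold $t_n$ may depend on all earlier votes. In *secret voting* it may not. We allow $t_n=\pm\infty$, which does not change the infimum of the risk.

The team decides $\widehat H=1$ if at least $L$ votes are $+1$. We assume $|2L-N|\le\sqrt N$, which includes simple majority. All agents minimize
$$c_{10}\mathbb P\{H=0\}\,\mathbb P_0\{\widehat H=1\}+c_{01}\mathbb P\{H=1\}\,\mathbb P_1\{\widehat H=0\},$$
with positive costs and priors. Let $R_{\rm p}$ be the minimum under public voting in the given order.

For a strength $u>0$, with $f$ and $F$ evaluated at $u$, define
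$$w=\log\frac F{1-F},\qquad \tau=2F-1=\tanh\frac w2,\qquad b=2\sqrt{F(1-F)},$$
$$\psi=\frac{dw}{du},\qquad \chi=-\frac{f'}{f\psi},\qquad \sigma=\coth w-\chi .$$
Thus $w$ is the Chair–Varshney weight of a vote with threshold zero. Put $\Pi_N=\prod_n b_n$. Subscripts $n$ and $\pm$ indicate evaluation at $u_n$ and $u_\pm$.

We call the noise *regular* if $f$ is positive, even and smooth, $(\log f)''$ is negative and bounded, and $\sigma<1/w$ for every $u>0$. We assume this throughout. Gaussian noise is regular by Lemma 9. Logistic noise has $\chi=\tau$ and $\sigma=1/\sinh w$, so it is regular too. Strict log-concavity gives $\sigma>0$, because
$$(\log F)''(u)+(\log F)''(-u)=-\psi^2\tau\sigma .$$

Set
$$y=w-2\tau>0,\qquad c=\frac1{1-2\tau\sigma}>1,\qquad r=c\tau^2=\frac{\tau}{2\chi-\tau},\qquad v=(w,1)^{\mathsf T},$$
and define
$$\Gamma(u)=vv^{\mathsf T}-c\begin{pmatrix}y\\1\end{pmatrix}\begin{pmatrix}y&1\end{pmatrix}=\begin{pmatrix}A&B\\B&-C\end{pmatrix}. \tag{1}$$
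Then $\det\Gamma=-4r$, and
$$C=2c\tau\sigma,\qquad B=2c\tau(1-w\sigma),\qquad A=wB+2c\tau y \tag{2}$$
are positive. We write $\Gamma_{[n]}=\sum_{j\le n}\Gamma(u_j)$ for the sum over the last $n$ agents. By (2), this matrix is invertible and $\|\Gamma_{[n]}^{-1}\|=O(1/n)$.

Unless stated otherwise, the positive constants $K,\delta$ and all implied constants depend only on $f$, $u_\pm$, the priors and the costs.

## III. The Risk of a Given Order

**Theorem 1.** *For every $N$ and every sequence of strengths in $[u_-,u_+]$,*
$$R_{\rm p}\asymp\Pi_N\,e^{-J/2},\qquad\text{where}\qquad J=\sum_{n=1}^N v_n^{\mathsf T}\Gamma_{[n]}^{-1}v_n .$$

The $n$th term of $J$ is $O(1/n)$. Hence the order never affects the error exponent. For fixed $\gamma>0$, rearranging all but the last $\gamma N$ agents changes the risk by at most a constant factor.

The strategy behind the theorem keeps the race close while the votes reveal information. The last five agents then settle it in favor of the more likely hypothesis.

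### A. A Single Vote

An agent with threshold $t$ casts the vote $\xi$ with probability $P_1(\xi)=F(\xi(u-t))$ or $P_0(\xi)=F(\xi(-u-t))$, according to the hypothesis. For $p=(\mu,\nu)$ with $|\mu|\le1/2$, let
$$\lambda(t,p)=\log\sum_{\xi}P_0(\xi)^{1/2-\mu}P_1(\xi)^{1/2+\mu}e^{\nu\xi}-\log b .$$
Votes of probability zero are omitted. The normalized summands define a *tilted law*, with expectation $\widetilde{\mathbb E}$. Put
$$\Delta=\Big(\log\frac{P_1(\xi)}{P_0(\xi)},\ \xi\Big)^{\mathsf T}.$$
For bounded $t$ we have $\Delta=\xi v+O(|t|)$.

The summands equal $\exp\{\phi_1(\xi t)+\xi\mu\phi_2(\xi t)+\xi\nu\}$, where
$$\phi_1(t)=\tfrac12\log[F(u-t)F(-u-t)],\qquad \phi_2(t)=\log\frac{F(u-t)}{F(-u-t)}.$$
At zero, $\phi_1=\log(b/2)$, $\phi_1'=-\psi/2$, $\phi_1''=-\psi^2\tau\sigma/2$, $\phi_2=w$ and $\phi_2'=\psi\tau$. Expanding and completing the square gives
$$\lambda(t,p)=\tfrac12p^{\mathsf T}\Gamma p+\frac{\psi^2}{8c}(t-t_p)^2+O(|t|^3+|p|^3),\qquad t_p=\frac{2c(y\mu+\nu)}{\psi}. \tag{3}$$
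We also need two global facts.

**Lemma 2.** *(a) $\lambda(t,\mu,0)>0$ unless $t=\mu=0$. (b) For each $\nu\ne0$ there is a finite $t$, continuous in $(u,\nu)$, with $\lambda(t,0,\nu)<0$.*

*Proof.* (a) The function is continuous on $[-\infty,\infty]\times[-\frac12,\frac12]$. It vanishes at the origin and equals $-\log b>0$ on the boundary. It therefore suffices to show that the origin is its only critical point.

Let $a_0<a_1$ be the log-odds of $P_0(+1)$ and $P_1(+1)$, and let $a=(\frac12-\mu)a_0+(\frac12+\mu)a_1$. Then
$$\lambda+\log b=\log\cosh\tfrac a2-(\tfrac12-\mu)\log\cosh\tfrac{a_0}2-(\tfrac12+\mu)\log\cosh\tfrac{a_1}2 .$$
The equation $\partial_\mu\lambda=0$ shows that $a$ has the sign of $|a_1|-|a_0|$.

Regard $\psi$ as an even function of the log-odds, and put
$$g(x)=\log\frac{\psi(x)\tanh(x/2)}{x/2},\qquad k(x)=\log\frac{\sinh(x/2)}{x/2}.$$
The equation $\partial_t\lambda=0$ says that $\psi(a_j)\,[\tanh(a_j/2)-\tanh(a/2)]/(a_j-a)$ is the same for $j=0,1$. Equivalently,
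$$g(a_1)-g(a_0)=[k(a_1)-k(a_1-a)]-[k(a_0)-k(a_0-a)].$$
The right side has the sign of $a$, since $k$ is strictly convex. The function $g$ is even and $g'(w)=\sigma-1/w<0$ for $w>0$, so the left side has the sign of $|a_0|-|a_1|$. Hence $a=0$ and $a_0=-a_1$, which means $t=\mu=0$.

(b) The function $\phi_1(t)-\phi_1(-t)$ decreases from $+\infty$ to $-\infty$. Choose $t$ where it equals $-2\nu$. The two summands are then equal, so
$$\lambda=\tfrac12[\phi_1(t)+\phi_1(-t)]-\phi_1(0)<0$$
by strict concavity. ∎

For bounded $\nu$, uniformly in $t$ and $\mu$,
$$\widetilde{\mathbb E}(1+|\Delta|)^3=O(1). \tag{4}$$
Indeed, the normalizer is at least $be^{-|\nu|}$ by Lemma 2(a). For large $|t|$ the likely vote has bounded $\Delta$. The other vote has $|\Delta|=O(|t|)$ and, under both hypotheses, probability exponentially small in $|t|$.

We now enclose $\min_t\lambda$ between two convex–concave functions.

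**Lemma 3.** *There are constants $\eta\in(0,\frac12]$ and $\nu_0,\delta>0$, and for each strength there are functions $\Lambda^\pm$ on*
$$D^+=[-\eta,\eta]\times[-\nu_0,\nu_0],\qquad D^-=[-\tfrac12,\tfrac12]\times[-\eta,\eta],$$
*with the following properties. Their Hessians are uniformly Lipschitz, with $\partial_\mu^2\Lambda^\pm\ge\delta$ and $\partial_\nu^2\Lambda^\pm\le-\delta$. At the origin they have value and gradient zero and Hessian $\Gamma$. Moreover:*

*(a) $\lambda(t,p)\ge\Lambda^-(p)+\delta\min\{1,(t-t_p)^2\}$ for all $t$ and all $p\in D^-$.*

*(b) $|\partial_\nu\Lambda^+|\le1/4$, and each $p\in D^+$ admits a threshold $t$ with $\lambda(t,p)\le\Lambda^+(p)$. This threshold is $\pm\infty$ if $\nu=\pm\nu_0$, and is $O(|p|)$ otherwise.*

*Proof.* By (3), there are $K,\delta$ and $\rho<1/2$ such that, for $|t|,|\mu|,|\nu|\le\rho$,
$$\lambda(t_p,p)\le\tfrac12p^{\mathsf T}\Gamma p+K(|\mu|^3+|\nu|^3),$$
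$$\lambda(t,p)\ge\tfrac12p^{\mathsf T}\Gamma p-K(|\mu|^3+|\nu|^3)+\delta(t-t_p)^2 .$$
Decrease $\rho$ until $\min(A,C)\ge4K\rho$. Let $\nu_0=1+\max_u(-\log b)$. For $\eta\le\rho$ put
$$h(x)=\frac{\eta x^2}{2(\eta+|x|)}.$$
Then $h''=(1+|x|/\eta)^{-3}$ and $|h'|\le\eta/2$. Also $x^2/2-h(x)\ge|x|^3/(4\rho)$ for $|x|\le\rho$. Define
$$\Lambda^+=\tfrac12A\mu^2+K|\mu|^3+B\mu\nu-Ch(\nu),\qquad \Lambda^-=Ah(\mu)+B\mu\nu-\tfrac12C\nu^2-K|\nu|^3 .$$
The inequality in (a) holds when $|t|,|\mu|\le\rho$. The one in (b) holds with $t=t_p$ when $|\nu|\le\rho$.

As $\eta\to0$, the functions $\Lambda^\pm$ and $\partial_\nu\Lambda^+$ tend to zero uniformly on their domains. In the remaining cases of (a), Lemma 2(a) and compactness bound $\lambda$ below by a positive constant for all small $\eta$. In the remaining cases of (b) with $|\nu|<\nu_0$, Lemma 2(b) gives a bounded threshold for which $\lambda$ is below a negative constant. For $\nu=\pm\nu_0$, the threshold $\pm\infty$ gives $\lambda\le-1$. Fix $\eta$ small and then decrease $\delta$. ∎

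### B. The Whole Team

The state before a vote is $z=(S,T)$. Here $S$ is the log-likelihood ratio of the earlier votes, and $T$ is their sum plus $N+1-2L$. Each vote adds $\Delta$ to $z$. The final $T$ is odd, and the team decides 1 exactly when it is positive.

With the constants of Lemma 3, fix $\varepsilon=\min\{\delta/4,1/(8\nu_0)\}$. For either choice of sign define, on $D^\pm$,
$$g_n(p)=\Lambda_n^\pm(p)\pm\varepsilon n^{-1/2}|p|^2,\qquad G_n=\sum_{j\le n}g_j,$$
$$V_n^\pm(z)=\min_\mu\max_\nu\,[\,p\cdot z+G_n(p)\,].$$

The symmetric part of the Jacobian of $(\partial_\mu G_n,-\partial_\nu G_n)$ is at least $\delta n/2$ times the identity. The saddle point $p_n(z)$ is therefore unique. Adding the first-order inequalities for two states shows that it is $O(1/n)$-Lipschitz in $z$. By the envelope theorem, $\nabla V_n=p_n$. In particular $V_n(z)=O(|z|^2/n)$.

**Lemma 4.** *For $n\ge2$, $p=p_n(z)$ and every $\Delta\in\mathbb R^2$,*
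$$V_{n-1}(z+\Delta)-V_n(z)=p\cdot\Delta-g_n(p)-\tfrac12\Delta^{\mathsf T}\Gamma_{[n]}^{-1}\Delta+O\Big((1+|\Delta|)^3\big(|p|/n+n^{-3/2}\big)\Big).$$

*Proof.* Put $z'=z+\nabla g_n(p)$ and $\Delta'=\Delta-\nabla g_n(p)=\Delta+O(|p|)$. The first-order conditions give $p_{n-1}(z')=p$. Hence the left side equals
$$p\cdot\Delta-g_n(p)+I,\qquad I=\int_0^1(q_s-p)\cdot\Delta'\,ds,$$
where $q_s=p_{n-1}(z'+s\Delta')$. Since $|q_s-p|=O(|\Delta'|/n)$,
$$I=O\big((1+|\Delta|)^2/n\big). \tag{5}$$
This proves the lemma if $|p|+|\Delta'|/n$ exceeds a small constant.

Otherwise every $q_s$ is interior, so $\nabla G_{n-1}(q_s)-\nabla G_{n-1}(p)=-s\Delta'$. Between $p$ and $q_s$, the Hessian of $G_{n-1}$ is $\Gamma_{[n]}+O(n|p|+|\Delta'|+\sqrt n)$. Therefore
$$q_s-p=-s\Gamma_{[n]}^{-1}\Delta'+O\big(|\Delta'|\,(|p|/n+|\Delta'|/n^2+n^{-3/2})\big).$$
Integrate and replace $\Delta'$ by $\Delta$. ∎

*Proof of Theorem 1.* Given a strategy, let
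$$W_n=\sum_{\boldsymbol\xi}\sqrt{\mathbb P_0(\boldsymbol\xi)\,\mathbb P_1(\boldsymbol\xi)}\;e^{V_n(z(\boldsymbol\xi))},$$
where the sum is over histories of $N-n$ votes. The initial state is $O(\sqrt N)$, so $W_N\asymp1$.

Suppose that Agent $n$ uses threshold $t$ after a history with state $z$, and let $p=p_n(z)$. By Lemma 4, passing from $W_n$ to $W_{n-1}$ multiplies the contribution of that history by
$$b_n\,e^{\lambda_n(t,p)-g_n(p)}\;\widetilde{\mathbb E}\exp\Big\{-\tfrac12\Delta^{\mathsf T}\Gamma_{[n]}^{-1}\Delta+O\big((1+|\Delta|)^3(|p|/n+n^{-3/2})\big)\Big\}. \tag{6}$$
We will use the elementary bound
$$K|p|/n\le\varepsilon n^{-1/2}|p|^2+O(n^{-3/2}). \tag{7}$$

*Upper bound.* We may assume $N>5$. Use $V^+$, and let each Agent $n>5$ use the threshold of Lemma 3(b) for $p=p_n(z)$. Then $\Delta$ is bounded and equals $\xi v_n+O(|p|)$. Also $\lambda_n-g_n\le-\varepsilon n^{-1/2}|p|^2$. By (6) and (7),
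$$W_{n-1}\le W_n\,b_n\exp\{-\tfrac12v_n^{\mathsf T}\Gamma_{[n]}^{-1}v_n+O(n^{-3/2})\}.$$
Thus $W_5=O(\Pi_Ne^{-J/2})$.

We have $|\partial_\nu G_n|\le n/2$. So whenever $|T|>n/2$, the saddle point has $\nu=\nu_0\operatorname{sgn}T$, and the next vote surely moves $T$ toward zero. By induction, $|T|\le n/2+2$ when $n\ge5$ votes remain.

The last five agents can therefore determine the outcome. Let them all vote $+1$ if the log-likelihood ratio $S$ of the first $N-5$ votes is positive, and $-1$ otherwise. The sum of the two error probabilities is then
$$\sum_{\boldsymbol\xi}\min\{\mathbb P_0(\boldsymbol\xi),\mathbb P_1(\boldsymbol\xi)\}=\sum_{\boldsymbol\xi}\sqrt{\mathbb P_0(\boldsymbol\xi)\mathbb P_1(\boldsymbol\xi)}\,e^{-|S|/2}.$$
This is $O(W_5)$, because $V_5^+\ge-\eta|S|-O(1)$.

*Lower bound.* Take any strategy. Once the outcome is settled, let every remaining agent vote for the losing side. This preserves the risk and makes the final $T$ equal to $\pm1$.

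Use $V^-$, and put $d=\min\{1,|t-t_p|\}$. Lemma 3(a) gives
$$\lambda_n-g_n\ge\delta d^2+\varepsilon n^{-1/2}|p|^2.$$
Since $\min\{1,|t|\}\le d+O(|p|)$, the estimate $\Delta=\xi v_n+O(|t|)$ for $|t|\le1$ and (4) give
$$\widetilde{\mathbb E}\,\Delta^{\mathsf T}\Gamma_{[n]}^{-1}\Delta=v_n^{\mathsf T}\Gamma_{[n]}^{-1}v_n+O((d+|p|)/n).$$
Apply Jensen's inequality to (6), and use (4), (7) and $Kd/n\le\delta d^2+O(n^{-2})$. We obtain
$$W_{n-1}\ge W_n\,b_n\exp\{-\tfrac12v_n^{\mathsf T}\Gamma_{[n]}^{-1}v_n-O(n^{-3/2})\}.$$
Thus $W_1\ge\delta\,\Pi_Ne^{-J/2}$.

With one vote remaining, $|T|\le2$, so $V_1^-\le-|S|/2+O(1)$. Even a decision with full access to $Y_1$ has error probabilities whose sum is at least
$$2F(-u_1)\sum_{\boldsymbol\xi}\min\{\mathbb P_0(\boldsymbol\xi),\mathbb P_1(\boldsymbol\xi)\}\ge\delta W_1 .$$
This completes the proof. ∎

### C. Comparison with Other Protocols

**Theorem 5.**

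*(a) Every public protocol, with arbitrary one-bit voting rules and any fusion rule, has risk at least $\delta N^{-K}\Pi_N$.*

*(b) Secret voting with optimal thresholds and optimal fusion has risk $\asymp N^{-1/2}\Pi_N$.*

*(c) Let $\bar w$ be the mean of the $w_n$. For each $\gamma>0$ there is $\gamma'>0$ with the following property. If $\sum_n(w_n-\bar w)^2\ge\gamma N$ and $N$ is large, then secret voting with the $L$-out-of-$N$ rule has risk at least $e^{\gamma'N}\Pi_N$.*

*Proof.* (a) The risk is affine in the two conditional probabilities of any one vote after any one history. By the Neyman–Pearson lemma, each vote may be taken to be a threshold test or its complement. Complements can be relabeled, since fusion is unrestricted. Repeat the lower bound above with $\nu$ fixed at zero, using only (5). The tally plays no role, and step $n$ contributes a factor of at least $b_ne^{-O(1/n)}$.

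(b) Zero thresholds give risk $O(\Pi_N\,\mathbb Ee^{-|S|/2})$, where $S=\sum w_n\xi_n$ with independent fair signs. By the Berry–Esseen theorem, this is $O(N^{-1/2}\Pi_N)$.

Conversely, fix any thresholds and choose $\mu$ to minimize $\sum_n\lambda_n(t_n,\mu,0)$. Under the product of the tilted laws, $S$ has mean zero. Lemma 3(a) gives $\lambda(t,\mu,0)\ge\delta\min\{1,t^2\}$. Hence the sum of the error probabilities is at least
$$\Pi_N\exp\Big(\delta\sum_n\min\{1,t_n^2\}\Big)\,\widetilde{\mathbb E}e^{-|S|}. \tag{8}$$
The expectation is at least $e^{-K\sqrt N}$ by Jensen's inequality and (4). This suffices if at least half of the $|t_n|$ exceed 1. Otherwise $S$ has variance $\asymp N$. For a large constant $K$ and large $N$, Berry–Esseen then gives $|S|\le K$ with probability at least $N^{-1/2}$.

(c) Fix $\alpha\in(0,1/4]$ with $\alpha(w_+-w_-)\le1/2$, and let $\epsilon\le1/6$ be small. If $|t_n|>\epsilon$ for at least $\epsilon N$ agents, use (8).

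Otherwise define a product law $\mathbb Q$ as follows. Votes with $|t_n|>\epsilon$ keep their $\mathbb P_0$ law. Every other vote has mean $m_n=3\epsilon-\alpha(w_n-\bar w)$. The sum of the votes has mean at least $\epsilon N$, so $\mathbb Q\{\widehat H=1\}\to1$. At threshold zero, $P_0(\xi)=(b/2)e^{-w\xi/2}$. Therefore
$$D(\mathbb Q\|\mathbb P_0)\le\sum_n\big(-\log b_n+\tfrac12w_nm_n+m_n^2\big)+O(\epsilon N)\le-\log\Pi_N-\tfrac14\alpha\gamma N+O(\epsilon N).$$
Choose $\epsilon$ small and apply the data-processing inequality
$$\mathbb Q\{\widehat H=1\}\log\frac1{\mathbb P_0\{\widehat H=1\}}\le D(\mathbb Q\|\mathbb P_0)+\log2 .$$
This proves (c). ∎

## IV. The Best and Worst Orders

Assume $u_-<u_+$, and define
$$\beta^*=\frac12+\frac{c_-c_+(y_+-y_-)^2-(w_+-w_-)^2}{2\big(A_-C_++A_+C_-+2B_-B_++8\sqrt{r_-r_+}\big)},\qquad \pi^*=\frac{\sqrt{r_-}}{\sqrt{r_-}+\sqrt{r_+}} .$$

### A. Gaussian and Logistic Likelihoods

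**Theorem 6.** *Let the noise be Gaussian or logistic. Then $\beta^*>1/2$, and every sequence of strengths in $[u_-,u_+]$ satisfies*
$$\delta N^{-\beta^*}\Pi_N\le R_{\rm p}\le KN^{-1/2}\Pi_N .$$

*(a) If the strengths are monotone, then $R_{\rm p}\asymp N^{-1/2}\Pi_N$.*

*(b) Fix $\gamma>0$. Suppose that, for each $n\le\gamma N$, the last $n$ agents consist of $\pi^*n+O(1)$ agents of strength $u_+$, with the rest of strength $u_-$. Then $R_{\rm p}\asymp N^{-\beta^*}\Pi_N$, with constants that also depend on $\gamma$.*

The proof rests on a change of parameter that makes $\Gamma$ concave and the terms of $J$ convex. We index agents by $w$, and from now on a prime means $d/dw$. Put
$$Q_w(x)=c(x-y)^2-(x-w)^2=Cx^2+2Bx-A .$$
This polynomial describes both $\Gamma$ and its inverse:
$$(1,-x)\,\Gamma\,(1,-x)^{\mathsf T}=-Q_w(x),\qquad (x,1)\,\Gamma^{-1}(x,1)^{\mathsf T}=\frac{Q_w(x)}{|\det\Gamma|}. \tag{9}$$
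The same identities hold for positive combinations of the matrices and the corresponding combinations of the polynomials.

**Lemma 7.** *For Gaussian or logistic noise there is a piecewise continuous function $q\ge0$ such that $g''\ge qg$ holds for each of the following functions:*

*(i) $g(w)=Q_w(x)$, for any fixed real $x$;*

*(ii) $g(w)=Q_{\tilde w}(w)$, for any fixed $\tilde w>0$.*

*Proof.* Let $U=1/(\cosh w-1)$, so that $(1/\tau)'=-U$, $U'=-U/\tau$ and $\tau^{-2}=1+2U$. Let $s=r-1$. We take $q=U+E$, with $E$ chosen as follows. For logistic noise $s=0$, and we put $E=0$. For Gaussian noise $s>0$, and Lemma 9 supplies $E\ge0$ with
$$s''+(2+s)U\ge Es+\frac{2(s'+E/\tau)^2}{s}. \tag{10}$$

(i) Put $k=(x-y)/\tau$. Then $k''=Uk$, $x-w=2k'+k/\tau$ and $Q_w(x)=rk^2-(x-w)^2$. Differentiation gives
$$g''-qg=\big[s''+(2+s)U+E(2U-s)\big]k^2+4(s'+E/\tau)\,kk'+(2s+4E)\,k'^2 .$$
In the logistic case this equals $2Uk^2$. In the Gaussian case it is nonnegative by (10).

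(ii) Since $Q_{\tilde w}$ is quadratic, it suffices to prove $Q_w(x)/C\le2/q(x)$ for all $w,x>0$. By (2),
$$\frac{Q_w(x)}C=(x-w)^2+\frac{2(x-w+\tau)}\sigma .$$
This is affine in $1/\sigma$. Regularity and $r\ge1$ give $1/\sigma\in[w,\sinh w]$. At the left endpoint the expression equals $x^2-wy\le2\cosh x-2$. At the right endpoint it equals
$$(x-w)^2+2(x-w)\sinh w+2\cosh w-2,$$
which is at most $2\cosh x-2$ by Taylor's theorem. So $Q_w(x)/C\le2/U(x)$, which settles the points where $E(x)=0$.

At the other points the noise is Gaussian, and Lemma 9 gives $q(x)\le x^{-2}$. It also gives $B^2\le AC$ for every strength, so that $Q_w(x)\le2Cx^2$. ∎

*Proof of Theorem 6.* By Theorem 1, it suffices to evaluate $J$ up to $O(1)$.

*Step 1: a summation formula.* Let $m_n\asymp1$ and $\pi_n\in[0,1]$. Put
$$\bar m_n=\sum_{j\le n}m_j,\qquad \bar\pi_n=\frac1{\bar m_n}\sum_{j\le n}m_j\pi_j .$$
For any Lipschitz function $g$,
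$$\sum_{n\le N}\frac{m_n}{\bar m_n}=\log N+O(1),\qquad \sum_{n\le N}\frac{m_n}{\bar m_n}\,g(\bar\pi_n)(\pi_n-\bar\pi_n)=O(1). \tag{11}$$
For the second formula, note that $m_n(\pi_n-\bar\pi_n)=\bar m_{n-1}(\bar\pi_n-\bar\pi_{n-1})$. The $n$th term is therefore $\int_{\bar\pi_{n-1}}^{\bar\pi_n}g+O(n^{-2})$, and the integrals telescope.

*Step 2: monotone orders.* We have $v^{\mathsf T}\Gamma^{-1}v=Q_w(w)/(4r)=1$. Hence the $n$th term of $J$ differs from $1/n$ by at most
$$Kn^{-2}\sum_{j\le n}|u_n-u_j|\le Kn^{-2}\sum_{j<n}j\,|u_{j+1}-u_j| .$$
The sum of these errors is $O(\sum_j|u_{j+1}-u_j|)$. This proves (a), and also covers every order of bounded total variation.

*Step 3: interleaved extremes.* For $\pi\in[0,1]$, let $\Gamma_\pi$ and $\Sigma_\pi$ be the averages of $\Gamma$ and $vv^{\mathsf T}$ that give weight $\pi$ to $u_+$ and weight $1-\pi$ to $u_-$. Put $\beta(\pi)=\frac12\operatorname{tr}(\Gamma_\pi^{-1}\Sigma_\pi)$. For $2\times2$ matrices,
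$$\det(\Sigma-\Gamma)=\det\Sigma+\det\Gamma-\det\Gamma\,\operatorname{tr}(\Gamma^{-1}\Sigma).$$
With (1), this gives
$$\beta(\pi)=\frac12+\frac{\pi(1-\pi)\big[c_-c_+(y_+-y_-)^2-(w_+-w_-)^2\big]}{2\,|\det\Gamma_\pi|}, \tag{12}$$
where
$$|\det\Gamma_\pi|=4r_-(1-\pi)^2+4r_+\pi^2+\pi(1-\pi)(A_-C_++A_+C_-+2B_-B_+).$$

The subtraction formula for $\tanh$ gives $2(\tau_+-\tau_-)<(1-\tau_-\tau_+)(w_+-w_-)$. Hence $y_+-y_->\tau_-\tau_+(w_+-w_-)$. The bracket in (12) therefore exceeds $(r_-r_+-1)(w_+-w_-)^2\ge0$. It follows that $\beta$ has its maximum at $\pi^*$, with value $\beta^*>1/2$.

In (b), for $n\le\gamma N$, take $m_n=1$ and let $\pi_n$ indicate whether $u_n=u_+$. The $n$th term of $J$ is
$$\frac1n\big[2\beta(\bar\pi_n)+g(\bar\pi_n)(\pi_n-\bar\pi_n)\big],\qquad g(\pi)=\operatorname{tr}\big(\Gamma_\pi^{-1}(\Sigma_1-\Sigma_0)\big). \tag{13}$$
Here $\bar\pi_n=\pi^*+O(1/n)$, and the terms with $n>\gamma N$ have bounded sum. By (11), $J=2\beta^*\log N+O(1)$. This proves (b).

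*Step 4: all orders.* Let $\alpha_\pm$ solve $\alpha''=q\alpha$ on $[w_-,w_+]$, with $\alpha_\pm(w_\pm)=1$ and $\alpha_\pm(w_\mp)=0$. Since $q\ge0$, they are nonnegative, and their Wronskian $\alpha_+'\alpha_--\alpha_+\alpha_-'$ is a positive constant. Thus $m=\alpha_-+\alpha_+$ is positive, and $\pi=\alpha_+/m$ increases from 0 to 1 with positive Lipschitz derivative.

Use $\pi$ as the parameter. Because $(g'm-gm')'=m(g''-qg)$, the inequality $g''\ge qg$ says that $g/m$ is convex in $\pi$. Put
$$\widehat\Gamma(\pi)=\Gamma/m,\qquad \widehat\Sigma(\pi)=vv^{\mathsf T}/m .$$
Lemma 7 and (9) now give two facts:

- $\widehat\Gamma$ is concave in the semidefinite order.
- $\operatorname{tr}(M^{-1}\widehat\Sigma(\pi))$ is convex in $\pi$ whenever $M$ is a positive combination of matrices $\Gamma(u)$.

Assign Agent $n$ the values $m_n=m(w_n)$ and $\pi_n=\pi(w_n)$. Concavity, with $m(w_\pm)=1$, gives
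$$\bar m_n\Gamma_{\bar\pi_n}\preceq\Gamma_{[n]}\preceq\bar m_n\widehat\Gamma(\bar\pi_n).$$
Every matrix on the segments joining these three has diagonal entries of opposite signs, and so is invertible. Since $d(M^{-1})=-M^{-1}(dM)M^{-1}$, inversion reverses both inequalities. Thus
$$\frac{m_n}{\bar m_n}\operatorname{tr}\big(\widehat\Gamma(\bar\pi_n)^{-1}\widehat\Sigma(\pi_n)\big)\le v_n^{\mathsf T}\Gamma_{[n]}^{-1}v_n\le\frac{m_n}{\bar m_n}\operatorname{tr}\big(\Gamma_{\bar\pi_n}^{-1}\widehat\Sigma(\pi_n)\big).$$

Both traces are convex in the argument of $\widehat\Sigma$. Bound the left trace below by its tangent at $\bar\pi_n$. The value there is 1, and the slope is a Lipschitz function of $\bar\pi_n$. Bound the right trace above by its chord over $[0,1]$, which is the bracket in (13). Summing with (11) gives
$$\log N-O(1)\le J\le2\beta^*\log N+O(1).$$
This proves the two general bounds. ∎

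The Gaussian variances $0.25$, $1$ and $2.25$ used in [1] give $u_-=1/3$, $u_+=1$ and $\beta^*\approx0.54$. The effect is larger for a more varied team: $u_-=1$ and $u_+=4$ give $\beta^*\approx1.55$.

### B. Other Likelihoods

The ordering rule does not hold for every symmetric log-concave noise.

**Corollary 8.** *Let $f(x)\propto1/\cosh x$, and let $u_+$ be sufficiently close to $u_-$. For a team divided equally between these strengths, the alternating order is worse than either sorted order by a positive power of $N$.*

*Proof.* In this paragraph $\pi$ has its usual meaning. Direct calculation gives $\chi=\frac\pi4(1-\tau^2)\tan(\pi\tau/2)$. The first term of the partial fraction expansion of the tangent gives $\tan(\pi\tau/2)>4\tau/(\pi(1-\tau^2))$. So $\chi>\tau$, the noise is regular, and $r<1$.

Since $y'=\tau^2$, the bracket in (12), divided by $(w_+-w_-)^2$, tends to $r_-^2-1<0$ as $u_+\to u_-$. Hence $\beta(1/2)<1/2$. Step 2 and formulas (11)–(13) hold for every regular noise. They give $J=\log N+O(1)$ for the sorted orders and $J=2\beta(1/2)\log N+O(1)$ for the alternating order. ∎

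## V. Conclusion

### A. Summary and Interpretation of Results

For a large heterogeneous Gaussian team, social learning repairs the damage done by equal weights. Every order attains the best error exponent available to any one-bit protocol. Every order also performs, up to a constant factor, at least as well as an optimally weighted secret ballot.

The order determines a polynomial factor, which depends on the agents who vote near the end. To interpret this, note that the team must steer both the tally and the public belief. A small threshold change moves this pair in a direction that depends on the agent's strength. A sorted order leaves essentially one direction available at the end, while saving both extremes leaves two. This suggests an explanation for the experiments in [1]: an intermediate agent goes first because the agents who remain are then as different as possible.

### B. Limitations and Possible Extensions

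Our results hold up to constant factors, so they do not determine the exact best order for three or four agents. They also require the quota to be within $O(\sqrt N)$ of one half and the order to be fixed in advance. Supermajorities and adaptively chosen orders remain open.

The powers of $N$ refer to the threshold votes of [1]. Allowing an agent to vote $+1$ on low signals cannot improve the error exponent, by Theorem 5(a), but it may improve the polynomial factor.

## Appendix: Gaussian Estimates

**Lemma 9.** *Gaussian noise is regular, and $r>1$ and $B^2\le AC$ for every strength. There is a piecewise continuous $E\ge0$ satisfying (10) such that, at each $w$, either $E=0$ or $U+E\le w^{-2}$.*

*Proof.* Primes still mean $d/dw$, and $\pi$ has its usual meaning. Write $\bar F=1-F$. Here $\chi=uF\bar F/f=(u^2/2)'$.

*Two representations.* Owen's integral [12], which can be checked by multiplying by $f$ and differentiating in $u$, states that
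$$\frac{F\bar F}f=\sqrt{\frac2\pi}\int_0^1\frac{e^{-u^2x^2/2}}{1+x^2}\,dx .$$
Let $X\in[0,1]$ have density proportional to the integrand. Let $a,k_2,k_3$ be the first three cumulants of $X^2$. Since $\tau=u\sqrt{2/\pi}\int_0^1e^{-u^2x^2/2}dx$,
$$\chi=\frac\tau{1+a},\qquad r=\frac{1+a}{1-a},\qquad a'=-\chi k_2,\qquad a''=\chi^2k_3-\chi'k_2 .$$
Thus $0<a\le4/\pi-1<0.274$, the function $r>1$ decreases, and $\chi$ increases. At $u=2$, where $F=0.977250$ and $f=0.053991$ to six places,
$$3.76<w<3.761,\qquad0.823<\chi<0.824,\qquad0.0488<U<0.0489,\qquad r<1.38 .$$
Since $dw/du=u/\chi$ and $Uw^2$ decreases,
$$w\le0.63(u^2+2)\quad\text{and}\quad Uw^2<0.7\qquad\text{for }u\ge2. \tag{14}$$

Next let $M_j=\int_0^\infty x^je^{-ux-x^2/2}dx$ and $\rho_j=M_j/M_{j-1}$. Then $M_0=\bar F/f$, $M_1=1-uM_0$ and $dM_j/du=-M_{j+1}$. Integration by parts gives $\rho_j=j/(u+\rho_{j+1})$. By Cauchy–Schwarz, $\rho_j$ increases with $j$. Hence $\rho_j/j$ decreases and is at most $1/u$. We also have
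$$M_1=\frac1{1+u^2+u\rho_2}\ge\frac1{u^2+3},\qquad \chi=F(1-M_1),\qquad \sigma=FM_1+\frac{\bar F}\tau .$$
For $u\ge2$ these relations give
$$M_1\le\frac1{u^2+2},\qquad\rho_1\ge\frac{\rho_2}2,\qquad\frac{\rho_3}{\rho_2}\ge\frac32\cdot\frac{u+\rho_3}{u+4\rho_3/3}\ge\frac{21}{16}. \tag{15}$$

*Regularity.* For $u\ge2$, (14) and (15) give $w\sigma\le0.63+w/(e^w-1)<1$. For $u\le2$, consider
$$\frac{\coth w-1/w}\tau=\frac{w\cosh w-\sinh w}{w(\cosh w-1)}.$$
This increases, because the ratios $2j/(2j+1)$ of corresponding Taylor coefficients increase. At $u=2$ it is below $0.78<\pi/4\le\chi/\tau$. Hence $\sigma<1/w$ here too.

*The inequality $B^2\le AC$.* By (2), $B/C=1/\sigma-w$ and $A/C\ge(w+y)B/C$. So it suffices to show $1/\sigma\le3w-2\tau$. For $u\le5/4$ we have $w<2.14$, and so $1/\sigma\le\sinh w\le2w$. For $u\ge5/4$ we have $1/\sigma\le1/M_1\le u^2+3$. The function $3w-2\tau-u^2$ exceeds 3 at $u=5/4$, and its derivative is $2+\tau^2-2\chi>0$.

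*Inequality (10) for $u\le2$.* Take $E=0$. Since $s=2a/(1-a)$, (10) becomes
$$(1-a)U\ge\chi'k_2+\chi^2\,(2k_2^2/a-k_3). \tag{16}$$
The density of $X$ decreases, so it is a mixture of uniform densities on intervals $[0,\ell]$ with $\ell\le1$. Thus $\mathbb EX^{2j}=\mathbb E\ell^{2j}/(2j+1)$. With $m=\mathbb EX^4$, this gives $m\le3a/5$ and $\mathbb EX^6\ge25m^2/(21a)$. Consequently $k_2\le3a/5-a^2\le0.09$, and
$$\frac{2k_2^2}a-k_3=\frac{2m^2}a-am-\mathbb EX^6\le\frac{17m^2}{21a}-am\le\max\Big\{0,\ \frac{51a}{175}-\frac{3a^2}5\Big\}<0.036 .$$
Also $\chi'=\chi\tau U+\chi^2k_2/(1+a)$. Using $\chi<0.824$, the right side of (16) is at most $0.075U+0.03$. The left side is at least $0.726U$. Since $U>0.0488$, (16) holds.

*Inequality (10) for $u>2$.* Take $E=\theta\tau|s'|$ with $\theta=1/12$. Put
$$\omega=\frac{du}{dw}=FM_0,\qquad\kappa=\frac F\tau,\qquad\zeta=1-\frac\chi\tau=1-\kappa(1-M_1).$$
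Then $r=1/(1-2\zeta)$, and $\zeta$ is positive and decreasing. Substituting $s=2r\zeta$, $s'=2r^2\zeta'$ and $s''=2r^2\zeta''+8r^3\zeta'^2$ turns (10) into
$$\zeta''+\frac{(1+r)U}{2r^2}\ge|\zeta'|\Big[2\theta r\tau\zeta+2\big(1-\theta(2-\theta)r\big)\frac{|\zeta'|}\zeta\Big]. \tag{17}$$

We have $\kappa'=-U/2=-\kappa(\kappa-1)$ and $F'=F\bar F$. Differentiating gives
$$|\zeta'|=\kappa\omega M_2-\tfrac12U(1-M_1),$$
$$\zeta''=\kappa\omega^2M_2(\rho_1+\rho_3)+\big(1-\tfrac\tau2\big)U\omega M_2-\frac{U(1-M_1)}{2\tau}.$$
Now $(1-M_1)/\tau=(1+r)/(2rF)$ and $r<1.38<2F$. So the left side of (17) is at least $|\zeta'|\,\omega(\rho_1+\rho_3)$.

On the right side, $\tau\zeta=FM_1-\bar F\le\omega\rho_1$. Also $|\zeta'|/\zeta\le\omega\rho_2$, because
$$\omega\rho_2\zeta-|\zeta'|=(\kappa-1)\,\omega\,(u/\tau-\rho_2)\ge0 .$$
Both coefficients in the bracket of (17) are positive, so we may substitute these bounds. The resulting expression decreases in $r$, so the bracket is at most its value at $r=1$, namely $\omega(\frac16\rho_1+\frac{121}{72}\rho_2)$. By (15),
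$$\tfrac56\rho_1+\rho_3\ge\big(\tfrac5{12}+\tfrac{21}{16}\big)\rho_2>\tfrac{121}{72}\rho_2 .$$
This proves (17).

Finally, the same bounds give
$$E=\tfrac16r^2\tau|\zeta'|\le\tfrac16r^2\omega^2\rho_1\rho_2\le\tfrac13r^2M_1^2 .$$
By (14) and (15), $(U+E)w^2<0.7+\frac13(1.38\cdot0.63)^2<1$. ∎
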